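# Nonuniform Haar Wavelet Synopses Below Quadratic Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal on $N$ points is to be summarized by keeping at most $B$ of its Haar wavelet coefficients, unchanged, so as to minimize the squared error weighted by a given nonnegative *importance* of each point. Muthukrishnan gave the time bound $O(N^2B/\log B)$ for this problem, and Guha lowered it to $O(N^2\log B)$. To our knowledge, that has remained the best bound for general importance.

We solve the problem exactly, for arbitrary real signals and importances, in deterministic time $N^{4/3}(2B)^{O(\sqrt{\log N})}$. This is $N^{4/3+o(1)}$ whenever $\log B=o(\sqrt{\log N})$, and in particular for polylogarithmic $B$. For every $B$ we obtain expected time $N^2/2^{\Omega(\sqrt{\log N})}$, using also the recent $(\min,+)$-product algorithm of Alman and Vassilevska Williams. All times count operations on reals at unit cost.

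We also give a $(1+\varepsilon)$-approximation in time $O(N\varepsilon^{-3}\log^8(N/\varepsilon))$ for every $B$ and every importance, which answers a question of Muthukrishnan. For his dual problem with maximum error, we lower the time from $O(N^2/\log N)$ to $O(N^{4/3})$.

## 1 Introduction

Sparse approximation replaces a long signal by a few terms of its expansion in a basis. Let $\mathbf A\in\mathbb R^N$, where $N=2^n\ge2$, and let $\psi_0,\dots,\psi_{N-1}$ be the orthonormal Haar basis. A *synopsis* with $|\Lambda|$ terms is a vector

$$\mathbf R=\sum_{i\in\Lambda}\langle\mathbf A,\psi_i\rangle\,\psi_i .$$

Given an *importance* $\pi[i]\ge0$ for each point, its error is

$$\epsilon^\pi_{\mathbf R}=\sum_i\pi[i]\,(\mathbf R[i]-\mathbf A[i])^2 .$$

**Problem 1** *Given $\mathbf A$, $\pi$ and $1\le B\le N$, find a synopsis with at most $B$ terms whose error is least. This error is denoted $\mathrm{OPT}$.*

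This is Problem 2 of Muthukrishnan [12], whose main theorem gives time $O(N^2B/\log B)$. Guha [5] improved the time to $O(N^2\log B)$. Both algorithms consider a dyadic interval together with each subset of the wavelets above it, and there are $\Theta(N^2)$ such pairs. When $B=o(\log N)$, discarding subsets with more than $B$ members already gives time $N^{1+o(1)}$. Once $B>\log N$, no subset can be discarded in this way.

Our results are as follows.

1. For arbitrary $\mathbf A$ and $\pi$, we solve Problem 1 exactly in deterministic time $N^{4/3}(2B)^{O(\sqrt{\log N})}$. The exponent of $N$ thus falls from $2$ to $4/3$ throughout the range $\log N<B\le2^{o(\sqrt{\log N})}$ (Theorem 1(a)).

2. For every $B$, we solve it exactly in expected time $N^2/2^{\Omega(\sqrt{\log N})}$ (Theorem 1(b)). The expected time is $N^{2-\Omega(1)}$ if the data are integers with $\max_i|\mathbf A[i]|\cdot\sum_i\pi[i]\le N^{2-\Omega(1)}$ (Theorem 2).

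3. For every $B$ and $\pi$, we find a synopsis with at most $B$ terms and error at most $(1+\varepsilon)\mathrm{OPT}$ in time $O(N\varepsilon^{-3}\log^8(N/\varepsilon))$ (Theorem 3). The bound does not depend on the magnitudes of the data, and zero importances are allowed. This settles Problem 9 of [12].

4. We find the fewest terms that meet a bound on the weighted maximum error in time $O(N^{4/3})$ (Theorem 4).

We work on a real RAM with unit-cost arithmetic and comparisons. Theorem 3 also takes square roots and rounds numbers to grids at unit cost.

The exact algorithms keep the division of [12] into an external search on long intervals and an internal search on short ones. The change is in the internal search. The wavelets above an interval affect it only through one real number, and we compute the optimal error as a function of that number. Our main lemma bounds the number of pieces of this function. For small $B$, it lets the internal search reach intervals of length $N^{1/3}$, where the exhaustive search of [12] stops at length about $\log B$. The approximation algorithm rests on a different fact: the values of that number which permit a small error form a set of small measure, whatever $\pi$ is.

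Section 2 gives notation and earlier work. Section 3 contains the exact algorithms. Section 4 treats approximation and the dual problem, and Section 5 states what remains open.

## 2 Background on Wavelets

### 2.1 The Haar tree

Logarithms are to base 2. The dyadic subintervals of $D=[0,N)$ are the *nodes* of a complete binary tree whose leaves are the points. Node $I$ has *height* $\log|I|$ and *weight* $W_I=\sum_{i\in I}\pi[i]$.

An internal node $I$ has halves $I_L$ and $I_R$. Let $\chi_I$ be $+1$ on $I_L$, $-1$ on $I_R$ and $0$ elsewhere. With $\mu$ the mean of $\mathbf A$ and $c_I=\langle\mathbf A,\chi_I\rangle/|I|$, the Haar expansion is

$$\mathbf A=\mu\mathbf 1+\sum_I c_I\chi_I .$$

A synopsis keeps some of these $N$ terms, and $\mathbf A-\mathbf R$ is the sum of the others.

### 2.2 Error as a function of the offset

Let $T$ be a set of internal nodes contained in $I$, representing the terms kept there. Define

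$$r_I(T)=\sum_{J\subseteq I,\ J\notin T}c_J\chi_J,\qquad e_I(T,v)=\sum_{i\in I}\pi[i]\,\bigl(v+r_I(T)[i]\bigr)^2,$$

where $J$ ranges over internal nodes. The *offset* $v$ stands for the total contribution to $I$ of the terms dropped above it. If $T_L$ and $T_R$ are the parts of $T$ in the two halves, then

$$e_I(T,v)=e_{I_L}(T_L,v+\theta)+e_{I_R}(T_R,v-\theta),\tag{1}$$

where $\theta=0$ if $I\in T$ and $\theta=c_I$ otherwise.

Put $E_I(k,v)=\min_{|T|\le k}e_I(T,v)$. At a leaf this is $W_Iv^2$. At an internal node,

$$E_I(k,v)=\min\begin{cases}\min_{a+a'=k-1}\ E_{I_L}(a,v)+E_{I_R}(a',v),\\[2pt] \min_{a+a'=k}\ E_{I_L}(a,v+c_I)+E_{I_R}(a',v-c_I),\end{cases}\tag{2}$$

with $a,a'\ge0$. Finally, $\mathrm{OPT}=\min\{E_D(B,\mu),E_D(B-1,0)\}$.

At height $j$ we need only budgets $k\le b_j:=\min\{B,2^j\}$, because $E_I(k,v)$ does not change with $k$ once $k\ge|I|-1$.

### 2.3 Motivation and earlier work

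If $\pi[i]$ is the frequency with which a database is asked for $\mathbf A[i]$, Problem 1 minimizes the mean squared error of the answers. This is the application described in [12].

Recurrence (2) is the dynamic program of Garofalakis and Kumar [4] and Muthukrishnan [12], in the offset form used by Guha [5]. Guha's bound comes from capping the budgets at $b_j$. Faster algorithms for special $\pi$, such as those with few constant pieces, appear in [12]; see also [13].

Other work changes the problem. Matias and Urieli [11] obtain linear time by adapting the basis to $\pi$. Guha and Harb [6, 7] allow arbitrary coefficient values. They give additive guarantees for weighted norms, and an approximation scheme for $\ell_p$ error whose time grows as $N^{1+1/p}$, with further cost for weights. We know of no earlier near-linear $(1+\varepsilon)$-approximation for Problem 1 with arbitrary $\pi$.

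Several of our tools are borrowed. Counting pieces through sums and minima is standard in parametric optimization; see Gusfield [8] and Hrubeš and Yehudayoff [9]. The budget halving in Lemma 2 adapts the degree halving of Valiant, Skyum, Berkowitz and Rackoff [14]. Fournier et al. [3] use a similar joint induction on degree and depth for algebraic formulas. Rounding offsets to a grid appears in [5, 6, 7]. Tabulating the number of terms needed for a given error is used for synopses in [10, 12].

## 3 Exact Algorithms

### 3.1 General π's

**Definition 1** *A $W$-envelope is the pointwise minimum of finitely many functions $v\mapsto Wv^2+\alpha v+\alpha'$. Its number of* pieces *is the least number of such functions needed.*

Subtracting $Wv^2$ from an envelope with $p$ pieces leaves a concave piecewise linear function with $p-1$ breakpoints. Three rules follow.

- Translating the argument preserves the number of pieces.
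- The minimum of $W$-envelopes with $p$ and $p'$ pieces is a $W$-envelope with at most $p+p'$ pieces.
- The sum of a $W$-envelope with $p$ pieces and a $W'$-envelope with $p'$ pieces is a $(W+W')$-envelope with at most $p+p'$ pieces.

The coefficient of $v^2$ in $e_I(T,v)$ is $W_I$ for every $T$. Hence $E_I(k,\cdot)$ is a $W_I$-envelope. The following bound is proved in Section 3.2.

**Lemma 1** *Let $h,b\ge1$ be integers and put $F=(2b)^{3\lceil\sqrt h\,\rceil+3\log(2b)}$. If $I$ has height at most $h$ and $k\le b$, then $E_I(k,\cdot)$ has at most $|I|^2F$ pieces.*

Fix a height $1\le h\le n$, to be chosen below, and let $b=b_h$. Since $b\le2^h$, we have $\log F=O(h^2)$.

**Internal Search.** Working upward, we compute $E_I(k,\cdot)$ for each node of height $j\le h$ and each $k\le b_j$. Each function is stored as a sorted list of pieces.

By (2), one such function is the minimum of $O(b)$ sums of two known envelopes. We form each sum by merging two lists. After subtracting $W_Iv^2$, it remains to take the lower envelope of $O(b4^jF)$ lines, which is done by sorting on slope and scanning. A node therefore costs $O(b^24^jFh^2)$. There are $N/2^j$ nodes of height $j$, so the total is $O(N2^hb^2Fh^2)$.

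**External Search.** The root has the offsets $0$ and $\mu$. An offset $v$ of $I$ gives the offsets $v,v+c_I$ of $I_L$ and $v,v-c_I$ of $I_R$. Counted with multiplicity, there are $2\cdot4^{n-j}$ pairs $(I,v)$ at height $j$. For each pair with $j\ge h$ we compute the array $E_I(0,v),\dots,E_I(b_j,v)$.

At height $h$, each entry is read from a stored envelope by binary search in time $O(h^2)$. Above height $h$, (2) asks for two $(\min,+)$-convolutions. Such a convolution takes arrays $x,y$ indexed by $0,\dots,m$ and returns $\min_{a+a'=k}(x[a]+y[a'])$ for all $k\le m$. Write $C(m)$ for its cost. Direct evaluation gives $C(m)=O(m^2)$.

For large budgets we use the following result of Alman and Vassilevska Williams [1, Theorem 2]: *a Las Vegas algorithm computes the $(\min,+)$-product of two real $q\times q$ matrices in expected time $O(q^{2.998})$.*

The reduction of Bremner et al. [2] turns this into $C(m)=O(m^{1.999})$ in expectation, as follows. Take $q=\lceil\sqrt{m+1}\,\rceil$. For each $0\le s<q$, multiply $X_s[i,l]=x[iq+s-l]$ by $Y[l,j]=y[jq+l]$, using a large number for entries out of range. Output $uq+s$ is the least entry of the $s$th product with $i+j=u$.

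**Putting Things Together.** The two searches determine $\mathrm{OPT}$ in time

$$O\Bigl(N2^hb^2Fh^2+4^{n-h}bh^2+\sum_{j>h}4^{n-j}C(b_j)\Bigr).\tag{3}$$

To recover a synopsis, descend from the root and find a minimizing term of (2) at each node. This takes $O(Nn)$ table lookups and envelope evaluations, which is negligible in the bounds below.

First take $h=\lceil n/3\rceil$ and convolve directly. If $\log B\le\sqrt n$, then $F=(2B)^{O(\sqrt n)}$, and (3) is $N^{4/3}(2B)^{O(\sqrt n)}$. If $\log B>\sqrt n$, then $(2B)^{\sqrt n}>N$, and the $O(N^2\log B)$ algorithm of [5] already meets this bound.

Next take $h=\lceil\kappa\sqrt n\,\rceil$ for a small constant $\kappa>0$, and use fast convolution. For every $B$, the first term of (3) is $N2^{O(h^2)}$, which is $O(N^{3/2})$ when $\kappa$ is small enough. Since $b_j\le2^j$, the other terms add up to

$$O\Bigl(N^22^{-h}h^2+N^2\sum_{j>h}2^{-j/1000}\Bigr)=O\bigl(N^22^{-h/1000}\bigr).$$

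**Theorem 1** *For arbitrary real $\mathbf A$, nonnegative $\pi$ and $1\le B\le N$, Problem 1 can be solved exactly*

*(a) deterministically in time $N^{4/3}(2B)^{O(\sqrt{\log N})}$, which is $N^{4/3+o(1)}$ if $\log B=o(\sqrt{\log N})$;*

*(b) by a Las Vegas algorithm in expected time $N^2/2^{\Omega(\sqrt{\log N})}$.*

Part (a) does not use [1]. Part (b) needs Lemma 1 as well as [1], since faster convolution alone leaves the $\Theta(N^2)$ pairs $(I,v)$ near the leaves.

### 3.2 Counting the pieces

Applying the three rules directly to (2) loses a factor of order $b$ at every level. To avoid this, we descend many levels at once and treat everything outside the chosen subtree as a single subproblem. This requires a slightly larger class of subproblems.

**Definition 2** *An* instance *of height $j$ is a complete binary tree of that height, with a real $c_J$ at each internal node, and with a weight $\pi[i]\ge0$ and a real* shift *$t[i]$ at each leaf. Its error function for budget $k$ is*

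$$E(k,v)=\min_{|T|\le k}\ \sum_i\pi[i]\Bigl(v+t[i]+\sum_{J\notin T}c_J\chi_J[i]\Bigr)^2 .$$

*Let $P(j,k)$ be the largest number of pieces of $E(k',\cdot)$ over all instances of height $j$ and all $k'\le k$.*

We have $P(0,k)=P(j,0)=1$. Padding an instance with zero weights and zero coefficients shows that $P$ is nondecreasing in $j$.

**Lemma 2** *For $k\ge1$ and $1\le g\le j$,*

$$P(j,k)\le4^gk\,P(j-g,k)+4^{g+1}k^3\,P(j,\lfloor k/2\rfloor).$$

**Proof.** The right side is at least 1 and is nondecreasing in $k$. It therefore suffices to bound the pieces of $E(k,\cdot)$ for an instance of height $j$.

Fix a node $J$ and the set $S$ of its proper ancestors that are kept. The rest of $T$ consists of a set $T_{\rm in}$ of nodes contained in $J$ and a set $T_{\rm out}$ of nodes disjoint from $J$. Absorb the dropped ancestors into the shifts. The error on $J$ now depends only on $T_{\rm in}$ and $v$, and is the error of an instance on the subtree at $J$. The error off $J$ depends only on $T_{\rm out}$ and $v$. It is the error of an instance of height $j$, obtained by zeroing the weights in $J$ and the coefficients of all nodes that meet $J$. Keeping a zero coefficient has no effect, so these extra nodes do not change the error function.

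We cover the sets $T$ with $|T|\le k$ by families of two types. Put $k'=\lfloor k/2\rfloor$ and note that $k'+1\le k$.

*Type 1.* Choose $J$ at depth $g$, a set $S$ of its proper ancestors, and $0\le a\le k'$ with $|S|+a\le k$. The family consists of the $T$ that keep exactly $S$ among these ancestors and satisfy

$$|T_{\rm out}|\le a,\qquad|T_{\rm in}|\le k-|S|-a .$$

There are at most $2^g\cdot2^g\cdot k$ such families. In each, the two parts are chosen independently. The least error is therefore a sum of two envelopes, and has at most $P(j-g,k)+P(j,k')$ pieces.

*Type 2.* Choose $J$ at a depth $d<g$, and the set $S$ kept among $J$ and its ancestors. Choose three budgets, for the nodes in $J_L$, in $J_R$, and disjoint from $J$. Each budget is at most $k'$, and their sum is at most $k-|S|$. The number of such families is at most

$$\sum_{d<g}2^d\,2^{d+1}k^3\le4^gk^3 .$$

In each, the least error is a sum of three envelopes, and has at most $3P(j,k')$ pieces.

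Every member of every family has size at most $k$. Conversely, let $|T|\le k$, and call a node *heavy* if it contains more than $k/2$ members of $T$. Ancestors of heavy nodes are heavy, and at most $k'$ members of $T$ are disjoint from a heavy node. If some node at depth $g$ is heavy, then $T$ lies in a family of Type 1. Otherwise let $J$ be a deepest heavy node, or the root if no node is heavy. Then $J$ has depth less than $g$ and neither child is heavy, so $T$ lies in a family of Type 2.

Thus $E(k,\cdot)$ is the minimum of the envelopes of all the families. Adding their piece counts gives the claim. ∎

**Proof of Lemma 1.** Let $g=\lceil\sqrt h\,\rceil$ and $X=8\cdot4^gb^3$. Let $\lambda(k)$ be the number of binary digits of $k$, with $\lambda(0)=0$. We show by induction on $j+k$ that, for $k\le b$,

$$P(j,k)\le4^j\,(2b)^{\lceil j/g\rceil}X^{\lambda(k)}.\tag{4}$$

This holds if $j=0$ or $k=0$. Otherwise apply Lemma 2 with depth $g'=\min\{g,j\}$. Since $\lceil(j-g')/g\rceil=\lceil j/g\rceil-1$ and $k\le b$, the first term is at most half the right side of (4). Since $\lambda(\lfloor k/2\rfloor)=\lambda(k)-1$ and $4^{g'+1}k^3\le X/2$, so is the second.

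For $j\le h$ we have $\lceil j/g\rceil\le g$. Also $X^{\lambda(k)}\le X^{\log(2b)}=(2b)^{2g+3\log(2b)}$. Hence $P(j,k)\le4^jF$. ∎

### 3.3 Improved algorithm for integer data

In the database setting, $\mathbf A$ often holds frequencies and $\pi$ holds counts of past queries. Suppose that both are integral, with $|\mathbf A[i]|\le M$ and $\sum_i\pi[i]=Q$. Suppose also that $MQ\le N^{2-\beta}$ for a constant $0<\beta\le1$.

Each $c_J$ is a multiple of $1/|J|$, and $|c_J|\le M$. For $I$ of height $j$, the coefficient of $v$ in $e_I(T,v)$ is $2\sum_{i\in I}\pi[i]\,r_I(T)[i]$. It is therefore a multiple of $2/|I|$ of magnitude at most $2jMW_I$. Distinct pieces have distinct coefficients of $v$, so $E_I(k,\cdot)$ has at most $1+2j2^jMW_I$ pieces, whatever $k$ is.

The weights $W_I$ at one height sum to $Q$. The internal search thus takes time $8^h(N+MQ)\,n^{O(1)}$. The external search with fast convolution takes expected time $O(N^22^{-h}n+N^22^{-h/1000})$. We choose $h=\lceil\beta n/4\rceil$.

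**Theorem 2** *Fix $0<\beta\le1$. If $\mathbf A$ and $\pi$ are integral and $\max_i|\mathbf A[i]|\cdot\sum_i\pi[i]\le N^{2-\beta}$, then Problem 1 can be solved exactly, for every $B$, in expected time $O(N^{2-\beta/4000})$.*

## 4 Extensions

### 4.1 Approximation in near-linear time

Rounding offsets to a grid is not enough by itself. When $\pi$ is very uneven, a huge offset may be cancelled further down at all the important points, so useful offsets need not lie in a short interval. Their total measure is nevertheless small.

**Lemma 3** *If $W_I>0$ and $u>0$, the set $\{v:\min_Te_I(T,v)\le u^2\}$ has measure at most $4|I|u/\sqrt{W_I}$.*

**Proof.** Fix $s=u/\sqrt{W_I}$ and let $\Phi(x)=\max\{0,\,2-x/s^2\}$. This function is convex and nonnegative, and is at least 1 for $x\le s^2$. For nodes $J$ of positive weight put $f_J(v)=\min_Te_J(T,v)/W_J$. It suffices to prove

$$\int\Phi(f_J(v))\,dv\le4|J|s .$$

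At a leaf $f_J(v)=v^2$, and the integral is $(8\sqrt2/3)s<4s$.

At an internal node let $\alpha=W_{J_L}/W_J$. By (1), for each $v$ there is $\theta\in\{0,c_J\}$ with $f_J(v)=\alpha f_{J_L}(v+\theta)+(1-\alpha)f_{J_R}(v-\theta)$, where a child of weight zero is omitted. Convexity and nonnegativity give

$$\Phi(f_J(v))\le\sum_{\theta\in\{0,c_J\}}\Bigl(\alpha\,\Phi(f_{J_L}(v+\theta))+(1-\alpha)\,\Phi(f_{J_R}(v-\theta))\Bigr).$$

By induction, the integral of the right side is at most $2\cdot4(|J|/2)s$. ∎

We first assume that a rough estimate $\gamma$ of the error is given.

**Lemma 4** *Given $\gamma>0$ and $0<\varepsilon\le1$, a deterministic algorithm running in time $O(N\varepsilon^{-3}\log^7(N/\varepsilon))$ either fails or returns a synopsis with at most $B$ terms. If $\mathrm{OPT}\le9N^5\gamma$, it returns one with error at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon\gamma$.*

**Proof.** Put

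$$\eta=\frac{\varepsilon}{12(n+1)},\qquad\omega=1+\eta,\qquad u_0=\sqrt{\frac{\varepsilon\gamma}{2N}} .$$

Then $\omega^{6(n+1)}\le1+\varepsilon\le2$. Let $U$ consist of the numbers $u_0\omega^i$, for integers $i\ge0$, that are at most $8\sqrt{N^5\gamma}$. Thus $|U|=O(\eta^{-1}\log(N/\varepsilon))$.

*The table.* We define $K_I(u,v)$ for $u\in U$ and real $v$. If $W_I=0$, it is $0$, witnessed by the empty set. Otherwise partition the line into half-open *cells* of length $\eta u/\sqrt{W_I}$. The function $K_I(u,\cdot)$ is constant on each cell, and is defined at the midpoint $x$.

At a leaf, $K_I(u,x)$ is $0$ if $W_Ix^2\le u^2$ and $\infty$ otherwise. At an internal node assume $W_{I_L}\ge W_{I_R}$; otherwise exchange the halves and negate $c_I$. Set

$$K_I(u,x)=\min_{u'}\ \min\begin{cases}1+K_{I_L}(u',x)+K_{I_R}(u'',x),\\ K_{I_L}(u',x+c_I)+K_{I_R}(u'',x-c_I).\end{cases}$$

Here $u'\in U$, and $u''$ is the largest member of $U$ with $u'^2+u''^2\le u^2$. Values of $u'$ with no such $u''$ are skipped, and an empty minimum is $\infty$.

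Write $\rho_I(T,v)=\sqrt{e_I(T,v)+|I|u_0^2}$. For $I$ of height $j$ and $u\in U$, we claim:

(i) If $K_I(u,v)$ is finite, tracing the minima gives a set $T$ of that size with $\sqrt{e_I(T,v)}\le\omega^{j+1}u$.

(ii) If $u\ge\omega^{2j+1}\rho_I(T,v)$, then $K_I(u,v)\le|T|$.

Both claims are trivial when $W_I=0$. Otherwise we use induction on $j$. Let $x$ be the midpoint of the cell of $v$. By the triangle inequality, moving between $v$ and $x$ changes each of $\sqrt{e_I}$ and $\rho_I$ by at most $\sqrt{W_I}\,|v-x|\le\eta u/2$.

For (i), we have $e_I(T,x)\le\omega^{2j}u^2$. At a leaf this is the definition. At an internal node it follows from (1), induction and $u'^2+u''^2\le u^2$. Moving to $v$ gives (i).

For (ii), the inequality $\omega^{2j+1}\le2$ gives

$$\rho_I(T,x)\le\omega^{-2j-1}u+\eta u/2\le\omega^{-2j}u .$$

This settles the case of a leaf. At an internal node, (1) gives $\rho_I(T,x)^2=\rho_L^2+\rho_R^2$, where $\rho_L=\rho_{I_L}(T_L,x+\theta)$ and $\rho_R=\rho_{I_R}(T_R,x-\theta)$. Both are at least $u_0$. Round $\omega^{2j-1}\rho_L$ and $\omega^{2j-1}\rho_R$ up to numbers $u'$ and $u^*$ of the form $u_0\omega^i$. Then

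$$u'^2+u^{*2}\le\omega^{4j}\rho_I(T,x)^2\le u^2 .$$

Hence $u',u^*\in U$ and $u''\ge u^*$. Induction at the two children gives (ii).

*The output.* Take the least $u\in U$ with $\min\{K_D(u,\mu),\,1+K_D(u,0)\}\le B$, and trace the corresponding synopsis. Fail if there is no such $u$.

Suppose $\mathrm{OPT}\le9N^5\gamma$. Then $\omega^{2n+2}\sqrt{\mathrm{OPT}+Nu_0^2}\le8\sqrt{N^5\gamma}$. By (ii), $u$ exists and is at most the left side of this inequality. By (i), the error is at most

$$\omega^{6(n+1)}(\mathrm{OPT}+Nu_0^2)\le(1+\varepsilon)\mathrm{OPT}+\varepsilon\gamma .$$

*The time.* For nodes of positive weight we store only the cells with finite values, in search trees. By (i), each point $v$ of such a cell has $\min_Te_I(T,v)\le(2u)^2$. By Lemma 3, there are at most $8|I|/\eta$ such cells for each $u$.

At a leaf these cells are listed directly. At an internal node, go through every $u'$, every finite cell of $K_{I_L}(u',\cdot)$, every $u>u'$, and both choices for $I$, with their values of $\theta$. Since $W_{I_L}\ge W_I/2$, the child's cell is at most $\sqrt2$ times as long as a cell of $K_I(u,\cdot)$. So at most two midpoints $x$ have $x+\theta$ in it. For each, look up $K_{I_R}(u'',x-\theta)$ and update $K_I(u,x)$.

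This visits every finite term of the recurrence, in time $O(|I|\eta^{-1}|U|^2\log(N/\varepsilon))$. Summing with $\sum_I|I|=N(n+1)$ gives the bound. ∎

The next lemma supplies the estimate without any assumption on the magnitudes of the data.

**Lemma 5** *In time $O(N\log^2N)$ one can compute a sorted set $\Gamma$ of $O(N\log N)$ positive numbers with the following property. For every synopsis of positive error, some $\gamma\in\Gamma$ satisfies $\gamma/2\le\epsilon^\pi_{\mathbf R}\le4N^5\gamma$.*

**Proof.** Let $\ell(I)$ be the leftmost point of greatest importance in $I$. Let $Z_I$ be the set of values of $r_I(T)[\ell(I)]$ over all $T$. At a leaf it is $\{0\}$. At an internal node it is $Z_{I_L}\cup(Z_{I_L}+c_I)$ or $Z_{I_R}\cup(Z_{I_R}-c_I)$, according to the half containing $\ell(I)$. Thus $|Z_I|\le|I|$.

For internal $I$ put

$$Y_I=Z_{I_L}\cup(Z_{I_L}+c_I)\cup Z_{I_R}\cup(Z_{I_R}-c_I),\qquad w_I=\min\{\pi[\ell(I_L)],\pi[\ell(I_R)]\}.$$

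Add one more index $0$, with $Y_0=Z_D\cup\{0,-\mu\}$ and $w_0=\pi[\ell(D)]$. Each of these sets has at most $2N$ members, and their total size is $O(N\log N)$. Let $\Gamma$ consist of the positive numbers $w_Iy^2$, over all indices $I$ and all gaps $y$ between consecutive members of $Y_I$. Sorting gives the stated time.

Fix a synopsis and let $r=\mathbf A-\mathbf R$. Put $d_I=r[\ell(I_L)]-r[\ell(I_R)]$ and $d_0=r[\ell(D)]$. The terms above an internal node $I$ cancel in $d_I$, so for every index, $d_I$ is a difference of two members of $Y_I$. Let $\Delta=\max_Iw_Id_I^2$. The inequality $(a-a')^2\le2a^2+2a'^2$ gives $\Delta\le2\epsilon^\pi_{\mathbf R}$.

Now follow $\ell(\cdot)$ along the path from a point $i$ to the root. Whenever it changes between a child $J$ and its parent $I$, the value of $r$ changes by $\pm d_I$, and $w_I=\pi[\ell(J)]\ge\pi[i]$. Also $w_0\ge\pi[i]$. Telescoping gives

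$$\sqrt{\pi[i]}\,|r[i]|\le(n+1)\sqrt\Delta\le N\sqrt\Delta,$$

and hence $\epsilon^\pi_{\mathbf R}\le N^3\Delta$.

If the error is positive, so is $\Delta$. Take an index $I$ attaining it, and let $y$ be the largest gap lying between the two members of $Y_I$ that define $d_I$. Then $y\le|d_I|\le2Ny$. So $\gamma=w_Iy^2$ satisfies $\gamma\le\Delta\le4N^2\gamma$, and the lemma follows. ∎

We now combine Lemmas 4 and 5. If $\Gamma$ is empty, every synopsis has error zero. Otherwise call $\gamma\in\Gamma$ *good* if Lemma 4, run with $\gamma$ and $\varepsilon/3$, returns a synopsis of error at most $9N^5\gamma$. Every $\gamma$ with $\mathrm{OPT}\le4N^5\gamma$ is good, and in particular $\max\Gamma$ is good.

With $O(\log N)$ runs, bisection finds a good $\gamma$ that either is $\min\Gamma$ or has a predecessor that is not good. This does not require goodness to be monotone. Since $\gamma$ is good, $\mathrm{OPT}\le9N^5\gamma$, so its run has error at most $(1+\varepsilon/3)\mathrm{OPT}+\varepsilon\gamma/3$.

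If $\mathrm{OPT}>0$, let $\gamma^*$ be given by Lemma 5 for an optimal synopsis. All members of $\Gamma$ from $\gamma^*$ upward are good. Hence $\gamma\le\gamma^*\le2\,\mathrm{OPT}$, and the error is at most $(1+\varepsilon)\mathrm{OPT}$.

If $\mathrm{OPT}=0$, all members are good and $\gamma=\min\Gamma$. The error is then below $\gamma/2$, so it is zero by Lemma 5.

**Theorem 3** *For arbitrary real $\mathbf A$, nonnegative $\pi$, $1\le B\le N$ and $0<\varepsilon\le1$, a synopsis with at most $B$ terms and error at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $O(N\varepsilon^{-3}\log^8(N/\varepsilon))$, counting square roots and rounding at unit cost.*

### 4.2 The dual problem

The following is Problem 3 of [12], where it is solved in time $O(N^2/\log N)$.

**Problem 2** *Given $\mathbf A$, $\pi$ and $\delta\ge0$, find a synopsis with the fewest terms such that $\max_i\pi[i]\,|\mathbf R[i]-\mathbf A[i]|\le\delta$.*

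Let $B_I(v)$ be the least $|T|$ such that $\pi[i]\,|v+r_I(T)[i]|\le\delta$ for all $i\in I$, or $\infty$ if there is no such $T$. The answer is $\min\{B_D(\mu),1+B_D(0)\}$, and

$$B_I(v)=\min\{1+B_{I_L}(v)+B_{I_R}(v),\ B_{I_L}(v+c_I)+B_{I_R}(v-c_I)\}.$$

At a leaf, $B_I$ is a step function with at most two breakpoints. At an internal node, each breakpoint comes from one of the four step functions on the right. Hence there are at most $2\cdot4^j$ at height $j$. We store the values at the breakpoints and between them. By merging, all functions up to height $h$ are built in time $O(N2^h)$.

The sorted offsets of a child are obtained by merging its parent's sorted list with a translate of that list. One more merge at each node of height $h$ evaluates $B_I$ at all its offsets. Above that height, each pair $(I,v)$ costs $O(1)$. The total is $O(N2^h+4^{n-h})$, and a descent recovers the synopsis in time $O(N\log N)$. We take $h=\lceil n/3\rceil$.

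**Theorem 4** *For arbitrary real $\mathbf A$ and nonnegative $\pi$, Problem 2 can be solved deterministically in time $O(N^{4/3})$.*

## 5 Concluding Remarks

For arbitrary data, our exact bounds save a power of $N$ only when $B\le2^{c\sqrt{\log N}}$ for a small constant $c$. For larger $B$ the saving exceeds every power of $\log N$, but is not a power of $N$.

**Problem 3** *Can Problem 1 be solved exactly in time $N^{2-\Omega(1)}$ for all $B$ and all real inputs?*

In our approach, the obstacle is the factor $b^{O(\log b)}$ in Lemma 1. Theorem 2 avoids it only by bounding the precision of the data.

**Problem 4** *Can the exponent $4/3$ be lowered for polylogarithmic $B$, or attained in linear space?*

We prove no lower bounds, and our algorithms use more space than the $O(N)$ of [5]. Theorems 1(b) and 2 also inherit the very large constants of [1]. The other algorithms do not use fast matrix products.
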